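# Distribution-Agnostic Meta-Learning Is One Dimension Easier Than MAML

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-agnostic MAML [Collins et al., 2020] replaces the average post-adaptation loss of MAML by the loss of the worst task. Neither objective need be convex when the tasks are. We determine how many oracle queries are needed to minimize each of them globally, for smooth convex tasks in any fixed dimension $d$ and any fixed number of gradient steps shorter than the inverse smoothness constant. To reach accuracy $\epsilon$ on a domain of radius $R$, MAML requires $\tilde\Theta(R^{(d-1)/2}\epsilon^{-d})$ queries, whereas the worst-case objective requires $\tilde\Theta(R^{(d-2)/2}\epsilon^{-(d-1)})$ for $d\ge2$. Robustness therefore saves exactly one dimension, in both parameters. The saving in $\epsilon$ persists under Lipschitz Hessians, but is lost if the inner step is longer or stochastic. In high dimension, the worst-case problem is solvable in polynomial time for rank-one tasks and is NP-hard for rank two, while MAML is NP-hard already for rank one.

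## 1 Introduction

Gradient-based meta-learning looks for an initialization from which a few gradient steps give a good model for each of several tasks. Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be the task losses, let $T_i(w):=w-\alpha\nabla f_i(w)$, and let $F_i(w):=f_i(T_i^k(w))$ be the loss after $k$ steps. Model-Agnostic Meta-Learning (MAML) [Finn et al., 2017] solves

$$\min_{w\in W}\Big\{\Phi_{\rm avg}(w):=\frac1m\sum_{i=1}^mF_i(w)\Big\}.\tag{1}$$

Collins et al. [2020] protect rare and difficult tasks by maximizing over the simplex $\Delta$ of task distributions:

$$\min_{w\in W}\Big\{\Phi_{\max}(w):=\max_{p\in\Delta}\sum_{i=1}^mp_iF_i(w)=\max_iF_i(w)\Big\}.\tag{2}$$

They prove global convergence when the $F_i$ are convex, and point out that convexity of the $f_i$ does not ensure this. Two issues remain:

1. **Global optimality.** Their sufficient condition for convexity requires strongly convex tasks and a step size that is small relative to the Lipschitz constant of the Hessians. Without it, their guarantees concern stationarity.
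2. **The cost of robustness.** Their nonconvex rate for (2) is slower than the known rate for (1). This suggests that (2) is the harder problem, but it is only a comparison of upper bounds.

These issues lead us to ask:

*When the tasks are convex, is the best distribution-agnostic initialization harder to find than the best MAML initialization?*

**Contributions.** We show that it is easier, and by how much.

- We prove upper and lower bounds for both problems that match up to logarithms (Theorems 1 and 2). In terms of both the radius and the accuracy, (2) in dimension $d+1$ costs as much as (1) in dimension $d$.
- With Lipschitz Hessians, as assumed by Collins et al. [2020], the rates on a fixed domain become $\epsilon^{-d/2}$ for (1) and $\epsilon^{-(d-1)/2}$ for (2) (Theorem 3).
- The saving in $\epsilon$ disappears once $\alpha$ exceeds the inverse smoothness constant. It also disappears under the second modification that Collins et al. [2020] make to MAML, the expectation over a stochastic inner step (Proposition 2).
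- When $d$ is part of the input, NP-hardness begins at tasks of rank one for (1) and of rank two for (2) (Theorem 4).

## 2 Related Work

Finn et al. [2019] showed that the MAML objective is convex for strongly convex tasks with Lipschitz Hessians and small $\alpha$, and Collins et al. [2020] adapted this to their formulation. Fallah et al. [2020] and Ji et al. [2022] bounded the cost of finding stationary points. Wang et al. [2020] bounded the suboptimality of such points by a representation error, which need not vanish with more computation. Zhou et al. [2019] and Mishchenko et al. [2023] retained convexity by replacing $F_i$ with a Moreau envelope. We minimize (1) and (2) themselves, to arbitrary accuracy.

Outside meta-learning, known results point the other way. Minimizing a maximum of many convex losses requires more queries than minimizing their average [Carmon et al., 2021]. The stochastic lower bound for nonconvex-concave problems is $\epsilon^{-6}$ for zero-respecting methods [Wu et al., 2026], against $\epsilon^{-4}$ for minimization. For global optimization, the generic bound that applies to both (1) and (2) is $O((R/\epsilon)^d)$ [Nemirovski and Yudin, 1983].

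Our tools come from convex geometry. Approximating a convex body through a net on a surrounding sphere is due to Dudley [1974] and Bronshtein and Ivanov [1975], and Lemma 2 is an oracle version of the latter construction. We combine this idea with the parametrization of monotone operators of Minty [1962] and the coverings of Arya et al. [2023]. Restricting a global search to a boundary is familiar from monotonic optimization [Tuy, 2000]. Hiding a bump among many locations is a standard lower bound technique. The work here is to construct convex tasks whose meta-objective is flat where the bumps are placed.

## 3 Problem Formulation

Let $B$ be the closed Euclidean unit ball.

**Assumption 1.** *Each $f_i$ is convex, $L$-Lipschitz and $M$-smooth on $\mathbb R^d$, and $0<\alpha<1/M$. The set $W\subseteq RB$ is nonempty, compact, convex and known.*

We normalize $M=L=1$. The general case follows by replacing $(\alpha,R,\epsilon)$ with $(\alpha M,\,MR/L,\,M\epsilon/L^2)$.

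A query $(i,w)\in[m]\times\mathbb R^d$ returns $f_i(w)$ and $\nabla f_i(w)$ exactly. Computation between queries is unrestricted, except in Theorem 4. Let $Q_{\rm avg}(d)$ and $Q_{\max}(d)$ be the smallest numbers of queries with which a randomized algorithm finds an $\epsilon$-optimal point of (1) and (2), respectively, with probability $2/3$ on every instance satisfying Assumption 1.

Throughout, $m\ge2$, $R\ge8$, and $\epsilon$ is below a small constant. Constants may depend on $d,m,k,\alpha$, but not on $R$ or $\epsilon$. The notation $\tilde O$ also hides powers of $\log(R/\epsilon)$.

An instance is *consistent* if it satisfies Assumption 1 and agrees with all answers received so far. A deterministic procedure runs identically on all consistent instances, so its guarantees hold for each of them. We write $\underline f_i$ for the maximum of the tangent planes of $f_i$ observed so far. For a vector field $V$, let

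$$D_V(x,x'):=\langle V(x)-V(x'),\,x-x'\rangle .$$

By convexity, if $f_i$ has been queried at $x'$, then

$$0\le f_i(x)-\underline f_i(x)\le D_{\nabla f_i}(x,x').\tag{3}$$

## 4 Algorithm

To decide whether $\min_W\Phi_{\max}\le c$, we must decide whether the *basins* $\{F_i\le c\}$ have a common point in $W$. Since $\alpha<1$, the map $T_i$ has an inverse $U_i$, and the $i$-th basin is the image of the convex set $\{f_i\le c\}$ under $U_i^k$. The basin need not be convex, but two facts simplify the search.

First, a basin is determined by its boundary, which can be traced by running gradient descent backwards from a level set of $f_i$. This saves a factor $1/\epsilon$. Second, the search can be confined to a slab of constant width, unless we find a point that is good enough without adaptation. This saves a factor $\sqrt R$.

We use two subroutines. LEVEL (Lemma 2) approximates a convex sublevel set. NET (Lemma 3) samples a monotone field on a convex set, or only on its boundary. To follow all $k$ backward steps at once, we apply NET to

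$$V_i(x):=\sum_{j=1}^k\lambda^{2j}\,\nabla f_i(U_i^j(x)),\qquad\lambda:=\frac{1-\alpha}4 .$$

**Algorithm 1: Level test for (2), $d\ge2$**

**Input:** level $c$, accuracy $\epsilon$.

1. Set $S\leftarrow W$. While $S$ has width greater than $10dk$ in every direction:
   - Query all tasks at the centroid $w$ of $S$. If $\max_if_i(w)\le c$, return $w$.
   - Pick $i$ with $f_i(w)>c$ and let $g=\nabla f_i(w)$. If $g=0$, return EMPTY.
   - Set $S\leftarrow\{v\in S:\langle g,v-w\rangle\le k\|g\|\}$.
2. Let $Y=S+(3k+1)B$ and $h=5dk+3k+1$. Choose a hyperplane $\Pi$ within distance $h$ of every point of $Y$, with orthogonal projection $\pi$. For each $i$, run LEVEL on $f_i|_\Pi$ with level $c+h$ and tolerance $1$, on a ball of radius $O(R)$ containing $\pi(Y)$. Denote its output by $P_i$, and set $Z_i=Y\cap\pi^{-1}(P_i)$.
3. For each $i$, run NET for $\nabla f_i$ on $Z_i$ with $\eta=\sqrt\epsilon$. Then set $X_i=Z_i\cap\{\underline f_i\le c\}$.
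4. For each $i$, run the boundary version of NET for $V_i$ on $X_i$ with $\eta=\epsilon$.
5. If some consistent instance has a point $w\in W$ with objective value at most $c$, return such a point. Otherwise return EMPTY.

Calls on empty sets are skipped. We solve (2) by bisection on $c$.

### 4.1 Comparison to standard MAML

In (1), a gain on one task can offset a loss on another. No single level set of a task is decisive, and opposing tasks can cancel on a region of full dimension. Our method for (1) therefore applies NET to a whole sublevel set of $\frac1m\sum_if_i$ (Appendix F). Theorem 2 shows that the extra cost is unavoidable.

## 5 Theoretical Results

We begin with four lemmas, in which we drop the task index. The proofs are in the appendices.

**Lemma 1.** *Under Assumption 1, $T$ is a nonexpansive bijection that does not increase $f$, its inverse $U$ is $(1-\alpha)^{-1}$-Lipschitz, and both move points by at most $1$. The field $V$ is bounded and Lipschitz, and*

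$$D_V(x,x')\ge\frac{1-\alpha}2\sum_{j=1}^k\lambda^{2j}D_{\nabla f}(U^jx,U^jx').$$

*With $O(\log(1/\delta))$ queries, one can query $f$ within distance $\delta$ of each of $Ux,\dots,U^kx$, and thereby evaluate $V(x)$ with error at most $\delta$.*

**Lemma 2 (LEVEL).** *Let $f$ be convex and $1$-Lipschitz on $\mathbb R^n$, let $n\le d$, and let $0<\tau\le1\le R$. With $O((R/\tau)^{(n-1)/2}\log(2R/\tau))$ queries, one can find a compact convex set $P$ such that*

$$RB\cap\{f\le c\}\subseteq P\subseteq\{f\le c+2\tau\}.$$

**Lemma 3 (NET).** *Fix a constant $A$. Let $Z\subset\mathbb R^d$ be a known compact convex set of diameter at most $AR$. Let $V$ be monotone and $A$-Lipschitz, with $\|V\|\le A$. Call $x\in Z$ tame if $\langle V(x),v-x\rangle\le A$ for all $v\in Z$.*

*For $\epsilon\le\eta\le1$, a deterministic procedure evaluates $V$ at $\tilde O(R^{(d-1)/2}\eta^{-d})$ points of $Z$, with permitted error $\delta=\Theta(\eta^4/R^6)$, so that every tame $x$ has an evaluated point $x'$ with $D_V(x,x')=O(\eta^2)$. Two savings are available, separately or together:*

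1. *If $d\ge2$ and $Z$ lies in a slab of width $A$, the factor $R^{(d-1)/2}$ becomes $R^{(d-2)/2}$.*
2. *If the conclusion is required only for tame $x\in\partial Z$, the factor $\eta^{-d}$ becomes $\eta^{-(d-1)}$.*

**Lemma 4.** *Let $f$ and $\tilde f$ be convex, $1$-smooth and consistent with the same answers. If $f(x)-\underline f(x)\le b$ and $\tilde f(\tilde x)-\underline f(\tilde x)\le b$, then*

$$\|\nabla f(x)-\nabla\tilde f(\tilde x)\|\le\|x-\tilde x\|+4\sqrt{2b}.$$

### 5.1 Fixed dimension

**Proposition 1.** *Under Assumption 1, Algorithm 1 makes $\tilde O(R^{(d-2)/2}\epsilon^{-(d-1)})$ queries per task. If it returns EMPTY, then $\min_W\Phi_{\max}>c$. If it returns $w$, then $\Phi_{\max}(w)\le c+O(\epsilon)$.*

**Theorem 1.** *Deterministic algorithms achieve*

$$Q_{\rm avg}(d)=\tilde O\big(R^{(d-1)/2}\epsilon^{-d}\big)\quad(d\ge1),\qquad Q_{\max}(d)=\tilde O\big(R^{(d-2)/2}\epsilon^{-(d-1)}\big)\quad(d\ge2),$$

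*and $Q_{\max}(1)=O(\log(R/\epsilon))$.*

**Theorem 2.** *We have*

$$Q_{\rm avg}(d)=\Omega\big(R^{(d-1)/2}\epsilon^{-d}\big)\quad(d\ge1),\qquad Q_{\max}(d)=\Omega\big(R^{(d-2)/2}\epsilon^{-(d-1)}\big)\quad(d\ge2).$$

*These bounds hold already for two $C^\infty$ tasks and $W=RB$, even if queries return derivatives of all orders.*

Together, the two theorems give

$$Q_{\max}(d+1)=\tilde\Theta\big(Q_{\rm avg}(d)\big)\qquad\text{for every }d\ge1.$$

Additional smoothness changes both rates in $\epsilon$ but preserves this relation.

**Theorem 3.** *Fix $R$ and $H>0$, and let constants depend on them. Suppose that, in addition to Assumption 1, the Hessians are $H$-Lipschitz and are returned by the oracle. Then the query complexity is $\Theta(\epsilon^{-d/2})$ for (1) and, when $d\ge2$, $\tilde\Theta(\epsilon^{-(d-1)/2})$ for (2).*

Our argument relies on adaptation being a single invertible map. The next result shows that both parts of this requirement matter.

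**Proposition 2.** *Let $k=1$ and fix $R$. In each of the following variants of (2), $\Omega(\epsilon^{-d})$ queries are necessary.*

1. *The step size is any fixed $\alpha>1/M$.*
2. *The meta-losses are $\mathbb E_\theta f_i(w-\alpha\nabla\hat f_i(w,\theta))$, where $f_i=\mathbb E_\theta\hat f_i(\cdot,\theta)$ and the gradient variance is at most any fixed $\sigma^2>0$. This holds for a single task with two convex, $M$-smooth, $L$-Lipschitz sample losses, both of which can be queried exactly.*

We do not settle the boundary case $\alpha=1/M$.

### 5.2 High dimension

A task has *rank $r$* if it depends on $w$ through at most $r$ linear forms. For example, the loss of a linear model on $r$ data points has rank $r$.

**Theorem 4.** *Let $d$ and $m$ be part of the input, let $W$ be a box, and suppose Assumption 1 holds with a fixed rational $\alpha$.*

1. *For rank-one tasks, (2) can be solved with $\mathrm{poly}(d,m,k,\log(R/\epsilon))$ queries and arithmetic operations.*
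2. *For explicitly given rank-one tasks, (1) is NP-hard with $k=1$ and $\epsilon=2^{-14}\alpha^3$.*
3. *For explicitly given rank-two tasks, (2) is NP-hard with $k=1$ and $\epsilon=2^{-14}\alpha^3$.*

## A Proof of Lemma 1

*Proof.* For a convex $1$-smooth $f$ and any tangent plane $\ell$ with slope $g$, we have the standard inequalities

$$f(x)-\ell(x)\ge\tfrac12\|\nabla f(x)-g\|^2,\qquad D_{\nabla f}(x,x')\ge\|\nabla f(x)-\nabla f(x')\|^2.\tag{4}$$

The second shows that $T$ is nonexpansive, and the descent lemma gives $f\circ T\le f$.

The point $U(x)$ is the unique fixed point of the $\alpha$-contraction $w\mapsto x+\alpha\nabla f(w)$. This gives the Lipschitz bound on $U$, and iterating the contraction gives the query bound. Both maps move points by at most $\alpha$. It follows that $V$ is bounded and Lipschitz.

Let $g_j=\nabla f(U^jx)-\nabla f(U^jx')$ and $D_j=D_{\nabla f}(U^jx,U^jx')\ge\|g_j\|^2$. Since $x-x'=U^jx-U^jx'-\alpha\sum_{l\le j}g_l$,

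$$\langle g_j,x-x'\rangle\ge(1-\alpha)D_j-\sum_{l<j}\sqrt{D_jD_l}.$$

Put $a_j=\lambda^j\sqrt{D_j}$. Multiplying by $\lambda^{2j}$, summing, and applying Cauchy–Schwarz for each value of $j-l$, we get

$$D_V(x,x')\ge(1-\alpha)\sum_ja_j^2-\sum_{l<j}\lambda^{j-l}a_ja_l\ge\Big(1-\alpha-\frac{\lambda}{1-\lambda}\Big)\sum_ja_j^2 .$$

Finally, $\lambda/(1-\lambda)\le(1-\alpha)/3$. ∎

## B Proof of Lemma 2

By Grünbaum's inequality, a halfspace through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Consequently, the center-of-gravity method minimizes a convex function on a compact convex set, up to $\theta$ times its oscillation, with $O(d\log(1/\theta))$ queries [Nemirovski and Yudin, 1983].

*Proof.* Let $K=RB\cap\{f\le c\}$. Take a net of mesh $\frac12\sqrt{R\tau}$ on the sphere of radius $2R$, with $O((R/\tau)^{(n-1)/2})$ points. For each net point $y$, minimize

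$$\|x-y\|+(4R/\tau)\,(f(x)-c)_+$$

over $RB$ to accuracy $\tau/4$, and call the result $x_y$. Let $P_0$ be the convex hull of those $x_y$ with $f(x_y)\le c+\tau$, and set $P=P_0+\tau B$. Then $f\le c+2\tau$ on $P$.

Now let $x\in K$. The penalized value at $x_y$ is at most $\|x-y\|+\tau/4\le4R$. Hence every $x_y$ lies in $P_0$, and $\|y-x_y\|\le\|y-x\|+\tau/4$.

Suppose $s=\operatorname{dist}(x,P_0)>0$, and let $u$ be the unit vector from the nearest point of $P_0$ to $x$. The ray from $x$ along $u$ meets the sphere after a distance of at least $R$. Let $y$ be a net point nearest to that intersection. Then $\langle y-x,u\rangle\ge R/2$, and the component of $y-x$ orthogonal to $u$ has squared norm at most $R\tau/4$. Therefore

$$\langle y-x,u\rangle+s\le\|y-x_y\|\le\|y-x\|+\tau/4\le\langle y-x,u\rangle+\tau/2 .$$

Thus $s\le\tau/2$ and $x\in P$. ∎

## C Proof of Lemma 3

We use the following theorem of Arya et al. [2023]. *Let $n\ge2$ be fixed, let $0<\theta\le1$, and let $K\subset\mathbb R^n$ be a convex body with centroid $0$. Then $K$ is covered by $O(\theta^{-(n-1)/2})$ centrally symmetric convex bodies whose twofold dilations about their centers lie in $(1+\theta)K$.* For $n=1$, dyadic subdivision gives such a covering with $O(\log(2/\theta))$ intervals.

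*Proof.* **Cells.** Apply the theorem to $Z+B$ with $\theta=1/R$, and add $B$ to each body. This covers $Z$ by $\tilde O(R^{(d-1)/2})$ cells $o+C$ with

$$C=-C,\qquad B\subseteq C,\qquad o+2C\subseteq Z+O(1)B.\tag{5}$$

If $Z$ lies in a slab, cover its projection onto the middle hyperplane instead, and add $(A+1)B$ to each body. Then (5) holds with $\tilde O(R^{(d-2)/2})$ cells.

**A net for one cell.** Let $X=Z\cap(o+C)$ be nonempty. By John's theorem, there is a positive definite matrix $G$ whose ellipsoid $E=\{v:v^\top Gv\le1\}$ satisfies $E\subseteq C\subseteq\sqrt dE$. By (5), $\Omega(R^{-2})I\preceq G\preceq dI$. Write $\|\cdot\|_G$ for the associated norm and $\|\cdot\|_*$ for its dual.

Let $x\in X$ be tame. Since $x+E\subseteq Z+O(1)B$, we have $\|V(x)\|_*=O(1)$. Hence $\|G(x-o)+V(x)\|_*\le\Lambda$ for a known constant $\Lambda$. Assign to $x$ the label

$$y=G(x-o)+V(x)+\nu,$$

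where $\nu$ lies in the normal cone $N_X(x)$. In general we take $\nu=0$, so that $\|y\|_*\le\Lambda$. In the boundary version, $x$ has a nonzero outer normal, which we scale so that $\|y\|_*=\Lambda$.

Take an $\eta$-net, in the norm $\|\cdot\|_*$, of this ball or sphere of labels. It has $O(\eta^{-d})$ or $O(\eta^{-(d-1)})$ points, respectively. For each net point $y^\circ$, the variational inequality

$$y^\circ\in G(x^\circ-o)+V(x^\circ)+N_X(x^\circ)$$

has a solution $x^\circ\in X$, because $V$ is continuous and $X$ is compact and convex. If $\|y-y^\circ\|_*\le\eta$, monotonicity of the normal cone gives

$$D_V(x,x^\circ)\le\eta\|x-x^\circ\|_G-\|x-x^\circ\|_G^2\le\eta^2/4 .$$

On $Z$, the function $D_V(x,\cdot)$ is $O(R)$-Lipschitz. It therefore suffices to evaluate $V$ at some point within distance $\eta^2/R$ of each $x^\circ$.

**Locating $x^\circ$.** Let $J(v)=G(v-o)+V(v)-y^\circ$. For $v\in X$,

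$$\|J(v)\|=O(R),\qquad\langle J(v),v-x^\circ\rangle\ge\|v-x^\circ\|_G^2.$$

Starting from $X$ and working in its affine hull, repeatedly evaluate $J$ with error at most $\delta$ at the current centroid $v_t$. Call the result $J_t$, and keep the halfspace $\langle J_t,\cdot-v_t\rangle\le0$.

If $\|v_t-x^\circ\|>\eta^2/R$, then every $v\in x^\circ+\delta(X-x^\circ)$ satisfies

$$\langle J_t,v-v_t\rangle\le-\Omega(\eta^4/R^4)+O(\delta R^2)<0,$$

provided $\delta$ is a small enough constant times $\eta^4/R^6$. Such a cut is nontrivial and retains a fixed set of relative volume at least $\delta^d$. By Grünbaum's inequality, one of the first $O(\log(1/\delta))$ centroids must therefore lie within $\eta^2/R$ of $x^\circ$. ∎

## D Proof of Lemma 4

*Proof.* Let $\ell$ and $\tilde\ell$, with slopes $g$ and $\tilde g$, be observed tangent planes attaining $\underline f$ at $x$ and $\tilde x$. Both planes are tangent to both functions. Put $s=\sqrt{2b}$ and $D=\|g-\tilde g\|$.

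By (4), $\|\nabla f(x)-g\|\le s$ and $\|\nabla\tilde f(\tilde x)-\tilde g\|\le s$. If $D>s$, applying (4) with the planes exchanged gives

$$(D-s)^2\le[f(x)-\tilde\ell(x)]+[\tilde f(\tilde x)-\ell(\tilde x)]\le2b+\langle g-\tilde g,x-\tilde x\rangle\le s^2+D\|x-\tilde x\| .$$

Hence $D\le\|x-\tilde x\|+2s$, which also holds if $D\le s$. The triangle inequality completes the proof. ∎

## E Proof of Proposition 1

*Proof.* **Step 1 of the algorithm.** A point returned here has $\Phi_{\max}(w)\le\max_if_i(w)\le c$. If $\Phi_{\max}(v)\le c$, then $f_i(T_i^kv)\le c<f_i(w)$, so $\langle g,T_i^kv-w\rangle<0$. This is impossible if $g=0$, and otherwise implies that $v$ survives the cut. Thus $S$ always contains $W\cap\{\Phi_{\max}\le c\}$.

The volume of a convex body is at least $1/d$ times its width in a given direction times its largest section orthogonal to that direction. Shifting a central cut by $k$ therefore retains at most an additional tenth of the volume. Each cut thus multiplies the volume by at most $1-1/e+1/10<3/4$. By John's theorem, $S$ contains a unit ball as long as the loop runs. Hence there are $O(\log R)$ iterations.

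**Steps 2 and 3.** By Lemma 2, $Y\cap\{f_i\le c\}\subseteq Z_i$, and $f_i\le c+2h+2$ on $Z_i$. By convexity, every $x\in Z_i$ with $f_i(x)\ge c$ is tame for $\nabla f_i$, for a large enough constant $A$. Lemma 3 and (3) give $f_i(x)\le\underline f_i(x)+O(\epsilon)$ at such points. Consequently,

$$Y\cap\{f_i\le c\}\subseteq X_i\subseteq\{f_i\le c+O(\epsilon)\}.\tag{6}$$

**Step 4.** Fix a task and drop its index. Let $\Sigma=\partial X\cap\operatorname{int}Y$. By the first inclusion in (6), $f\ge c$ on $\Sigma$. For $z\in\Sigma$, $v\in X$ and $j\le k$,

$$\langle\nabla f(U^jz),v-z\rangle\le f(v)-f(U^jz)+k=O(1).$$

So every $z\in\Sigma$ is tame for $V$. Lemmas 1 and 3 provide an evaluated point $z'$ with $D_{\nabla f}(U^jz,U^jz')=O(\epsilon^2)$ for all $j$. We have queried $f$ within $\delta$ of each $U^jz'$, and $R\delta=O(\epsilon^2)$. Hence (3) gives

$$f(U^jz)-\underline f(U^jz)=O(\epsilon^2)\qquad(z\in\Sigma,\ 1\le j\le k).\tag{7}$$

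Steps 2–4 use $\tilde O(R^{(d-2)/2}(1+\epsilon^{-d/2}+\epsilon^{-(d-1)}))$ queries per task. This is the claimed bound, since $d\ge2$.

**Step 5.** The true instance is consistent, so the answer EMPTY is correct. Suppose instead that $w$ is returned on account of a consistent instance, whose objects we mark with tildes. The preceding conclusions hold for this instance too, with the same sets. In particular, $w\in S$, and $\tilde z:=\tilde T^kw\in X$ by (6).

For $z\in\Sigma$, let $e_j=\|U^jz-\tilde U^jz\|$. Using $U^jz=U^{j-1}z+\alpha\nabla f(U^jz)$, (7) and Lemma 4, we obtain

$$e_j\le e_{j-1}+\alpha e_j+O(\epsilon).\tag{8}$$

Thus $e_k\le C_0\epsilon$ for a constant $C_0$. Consider the homeomorphism $\Psi=T^k\circ\tilde U^k$ of $\mathbb R^d$. It moves every point by at most $2k$. Since $T^k$ is nonexpansive, it moves points of $\Sigma$ by at most $C_0\epsilon$.

Let $u=\Psi(\tilde z)=T^kw$, and suppose that $\operatorname{dist}(u,X)>C_0\epsilon$. We claim that no segment $[z,\Psi(z)]$ with $z\in\partial X$ contains $u$. This is clear if $\|z-u\|>2k$. Otherwise $\|z-w\|\le3k$, so $z\in\Sigma$ and the segment has length at most $C_0\epsilon$.

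In particular, $\tilde z$ is an interior point of $X$. Homotopy invariance of the Brouwer degree now gives

$$\deg(\Psi,\operatorname{int}X,u)=\deg(\mathrm{id},\operatorname{int}X,u)=0.$$

However, a homeomorphism has degree $\pm1$ at the image of an interior point. This contradiction shows that $\operatorname{dist}(u,X)\le C_0\epsilon$. By (6), $F(w)=f(u)\le c+O(\epsilon)$, and this holds for every task. ∎

## F Proof of Theorem 1

*Proof.* It suffices to reach accuracy $O(\epsilon)$ and then rescale $\epsilon$.

**Problem (2).** The objective is $1$-Lipschitz, so one evaluation locates its minimum in an interval of length $2R$. Bisection then requires $O(\log(R/\epsilon))$ calls to Algorithm 1. For $d=1$, every task has rank one, and the cuts in Appendix J solve the problem by bisection on $W$.

**Problem (1).** Let $\bar f=\frac1m\sum_if_i$, so that $\bar f-k\le\Phi_{\rm avg}\le\bar f$. Find $w_0\in W$ with $\bar f(w_0)\le\min_W\bar f+1$. Apply Lemma 2 to $\bar f$ with $c=\bar f(w_0)+k$ and $\tau=1$. The set $W\cap P$ contains all minimizers of $\Phi_{\rm avg}$ on $W$.

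The oscillation of $\bar f$ on $Z=(W\cap P)+kB$ is $O(1)$, so every point of $Z$ is tame for $\nabla\bar f$. Run NET on $Z$ with $\eta=\epsilon$. Since $D_{\nabla f_i}\le mD_{\nabla\bar f}$, we obtain $f_i-\underline f_i=O(\epsilon^2)$ on $Z$ for all $i$.

Trajectories of $k$ steps from $W\cap P$ stay in $Z$. By Lemma 4 and induction, the trajectories of any two consistent instances are $O(\epsilon)$-close. Their objectives therefore differ by $O(\epsilon)$ on $W\cap P$. We output a minimizer of any consistent instance. ∎

## G Proof of Theorem 2

We use the following observation. Suppose a base instance has objective at least $v_0$ everywhere. Suppose also that there are $N$ modifications of it, on disjoint closed sets, each with minimum over $W$ below $v_0-\epsilon$. Then $\Omega(N)$ queries are necessary.

To see this, fix the random seed of an algorithm making $Q$ queries and run it on the base instance. Its queries, together with the adaptation trajectories of its output, meet at most $Q+O(1)$ of the sets. On every other modification it returns the same point with the same value, and so fails. Averaging over the seed and the modification gives $Q\ge2N/3-O(1)$.

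Throughout, $\zeta$ is a $C^\infty$ function supported in the open unit ball of $\mathbb R^d$, with $\zeta(0)=0$ and $\nabla\zeta(0)=e_d$.

*Proof.* It suffices to treat $m=2$. For larger $m$, add zero tasks in (1), or copies of the second task in (2).

**Base instance.** Write $w=(x,z)\in\mathbb R^{d-1}\times\mathbb R$ and $a=\alpha/2$. Fix a smooth convex function $\phi_0$ equal to $\|x\|^2/2-1/8$ for $\|x\|\le3/4$, with $\|\nabla\phi_0\|\le1$, $\nabla^2\phi_0\preceq I$ and bounded third derivatives. Set

$$\phi(x)=R\,\phi_0(x/R),\qquad t(w)=z+\phi(x).$$

Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, affine on $[1,\infty)$, and with $\chi'>0$ on $(0,\infty)$. Let $\vartheta$ be smooth and nondecreasing, equal to the identity near $0$, eventually constant, and such that $\vartheta(u)\le\min\{u,\chi(a/2)/k\}$. For a small constant $\kappa>0$, define $\psi$ and $\omega$ by

$$\psi(0)=0,\qquad\psi'=\kappa\,\vartheta\circ\chi,\qquad\omega(t)=a\kappa\,\chi(t-ka).$$

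Then $\psi'=\kappa\chi$ on $(-\infty,t_0]$ for some $t_0\in(0,a)$. The tasks are

$$f_1(w)=\frac z2+\psi(t(w)),\qquad f_2(w)=-\frac z2+\omega(t(w)).$$

Both are convex. For small $\kappa$, their gradients have norm at most $3/4$, their Hessians have norm at most $1/2$, and we have $\psi'\le1/4$ and $\omega'\le1/(8k)$.

Put $v_0=-ka/2$. A step on $f_1$ lowers $z$ by $a+\alpha\psi'(t)$ and does not increase $\phi$, so it lowers $t$ by at least $a$. A step on $f_2$ from a point with $t\le ka$ simply raises $z$ by $a$. Hence, if $t=t(w)\le a$,

$$F_1(w)=v_0+\frac z2-a\psi'(t),\qquad F_2(w)=v_0-\frac z2+a\kappa\chi(t).\tag{9}$$

If $t(w)>a$, then

$$F_1(w)\ge v_0+\frac z2-ka\sup\psi'\ge v_0+\frac z2-a\kappa\chi(a/2).$$

Each step on $f_2$ raises $z$ by at most $a$. By convexity of $t$, it raises $t$ by at least $a-\alpha\omega'\|\nabla t\|^2\ge a-a/(2k)$. The final value of $t$ is thus at least $ka+a/2$, and

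$$F_2(w)\ge v_0-\frac z2+a\kappa\chi(a/2).$$

Therefore $\Phi_{\max}\ge\Phi_{\rm avg}\ge v_0$ everywhere, and $\Phi_{\rm avg}=v_0$ wherever $t\le t_0$.

**Modifications.** We use the coordinates $(\xi,t)$, where $\xi=x/\sqrt R$. Let $w_j$ be a point with $t_j\in[t_0/2,3t_0/4]$ and $\|x_j\|\le2R/3$. For $r\le\min\{t_0/4,1/12\}$, add to $f_1$ the function

$$\beta_j(w)=\gamma r^q\,\zeta\Big(\frac{\xi-\xi_j}r,\frac{t-t_j}r\Big).$$

Here $q=2$, and we will use $q=3$ in Appendix H.

On the support of $\beta_j$, we have $t=z+\|\xi\|^2/2-R/8\in[t_0/4,t_0]$. Along a line in $w$ through this set, $\ddot\xi=0$ and $\ddot t=\|\dot\xi\|^2$. The second derivative of $f_1$ along the line is therefore

$$\psi''(t)\,\dot t^2+\psi'(t)\|\dot\xi\|^2\ge c_1\big(\dot t^2+\|\dot\xi\|^2\big),$$

where $c_1>0$ does not depend on $R$. The second derivative of $\beta_j$ is at most $O(\gamma)(\dot t^2+\|\dot\xi\|^2)$ in absolute value. Moreover, $\dot t^2+\|\dot\xi\|^2\le3\|\dot w\|^2$ and $\|\nabla\beta_j\|=O(\gamma)$. For a small constant $\gamma$, the modified task thus satisfies Assumption 1.

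At $w_j$ we have $\nabla\beta_j=s\nabla t$, where $s=\gamma r^{q-1}$. The first step still lands in $\{t<0\}$, so the computation behind (9) gives

$$F_1(w_j)=v_0+\frac{z_j}2-a\psi'(t_j)-as,\qquad F_2(w_j)=v_0-\frac{z_j}2+a\psi'(t_j).$$

Choose $r$ so that $as=4\epsilon$. Then $r=\Theta(\epsilon^{1/(q-1)})$ and $\Phi_{\rm avg}(w_j)=v_0-2\epsilon$.

**Counting.** Every such $w_j$ lies in $RB$, since $|z_j|\le1+R/8$. The supports are disjoint if the centers are $2r$-separated in the coordinates $(\xi,t)$. This gives $\Omega(r^{-1}(\sqrt R/r)^{d-1})$ modifications for (1).

For (2), we also require $z_j=2a\psi'(t_j)+as$, which makes $F_1(w_j)=F_2(w_j)=v_0-2\epsilon$. Given $t_j$, this condition says that

$$\|\xi_j\|^2=R/4+2(t_j-z_j)\in[R/8,\,3R/8],$$

where we used $|t_j-z_j|\le1/2$ and $R\ge8$. For each of $\Omega(1/r)$ values of $t_j$, this sphere in $\mathbb R^{d-1}$ contains $\Omega((\sqrt R/r)^{d-2})$ separated centers, all with $\|x_j\|\le2R/3$. Substituting $r=\Theta(\epsilon)$ proves both bounds. ∎

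## H Proof of Theorem 3

*Proof.* For the lower bounds, take $q=3$ in Appendix G. The third derivatives are $O(\kappa+\gamma)$, hence at most $H$ for small constants, and now $r=\Theta(\sqrt\epsilon)$.

For the upper bounds, note that within distance $O(\sqrt\epsilon)$ of a query, the values and gradients of two consistent tasks differ by $O(\epsilon)$. For (1), query a $\sqrt\epsilon$-net of $W+kB$. All consistent objectives then agree to within $O(\epsilon)$ on $W$.

For (2), replace Steps 1–4 of Algorithm 1 as follows. Set $S=W$ and $Y=W+(3k+1)B$. Apply Lemma 2 in $\mathbb R^d$ with $\tau=\epsilon$ on a ball containing $Y$, and let $X_i=Y\cap P_i$. Then (6) holds.

The boundary $\partial X_i$ is the image of a surrounding sphere under the nonexpansive projection onto $X_i$. It therefore has a $\sqrt\epsilon$-net of size $O(\epsilon^{-(d-1)/2})$. For each net point $z'$ and each $j\le k$, use Lemma 1 to query within $\sqrt\epsilon$ of $U_i^jz'$.

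Every point $U_i^jz$ with $z\in\partial X_i$ is now within $O(\sqrt\epsilon)$ of a query. The gradients of consistent tasks differ by $O(\epsilon)$ there, which gives (8). The rest of Appendix E and the bisection on $c$ are unchanged. ∎

## I Proof of Proposition 2

*Proof.* Let $\mathsf h(w)$ be the Huber function, equal to $\|w\|^2/2$ for $\|w\|\le1$ and to $\|w\|-1/2$ otherwise. In both parts, we place $\Omega(r^{-d})$ disjoint bumps $\beta_j(w)=\gamma r^2\zeta((w-w_j)/r)$ in a fixed open set, with $\gamma$ a small constant. We show that each lowers the minimum by $\Omega(r)$. The observation in Appendix G, with $r=\Theta(\epsilon)$, then applies.

**Part 1.** Let $f_1=\mathsf h/\alpha+\gamma_0\zeta(4\,\cdot)$. Since $\alpha>1$, this function is convex, $1$-smooth and $1$-Lipschitz for a small constant $\gamma_0>0$.

Let $B_0$ be the ball of radius $1/8$ about a point $w_0$ of norm $1/2$. On $B_0$ we have $T_1=0$, so $F_1=0$. Let $f_2=\mathsf h(\cdot-w_0)/(2\alpha)-c_0$. Then $F_2$ is strictly increasing in $\|w-w_0\|$, and we choose $c_0$ so that it vanishes on $\partial B_0$. Thus $\Phi_{\max}\ge0$ everywhere.

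Add $\beta_j$ to $f_1$ inside the concentric ball of radius $1/16$, where $F_2$ is below a negative constant. Then $T_1w_j=-\alpha\gamma re_d$, and $F_1(w_j)=-4\gamma_0\alpha\gamma r+O(r^2)$.

**Part 2.** Let $\theta$ be uniform on $\{\pm1\}$, and set

$$\mu=\frac1{2\sqrt d},\qquad\nu=1-\alpha\mu,\qquad s=\frac{\min\{\sigma,1/4\}}{2\sqrt d}.$$

Define

$$\hat f(w,\theta)=\sum_{l=1}^d\big[\mu\,\mathsf h(w^{(l)})+\theta\,p(w^{(l)})\big],\qquad p'(t)=\sqrt{s^2-(\nu/\alpha)^2\min\{t^2,\tau^2\}},$$

where $w^{(l)}$ is the $l$-th coordinate. Choose $\tau<1/2$ so small that $p'\ge s/2$ and $p'$ is $(\mu/2)$-Lipschitz.

The meta-loss is a sum over coordinates. A coordinate $t$ with $|t|\le1/2$ contributes

$$\frac\mu2\big(\nu^2t^2+\alpha^2p'(t)^2\big)=\frac\mu2\big(\alpha^2s^2+\nu^2(t^2-\tau^2)_+\big).$$

By Jensen's inequality, a coordinate with $|t|>1/2$ contributes at least $\mu\,\mathsf h(1/4)\ge\mu\alpha^2s^2/2$. So the minimum is attained on the whole cube $[-\tau,\tau]^d$.

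Subtract $\theta\beta_j$ from $\hat f$ inside this cube. The mean loss is unchanged, and the convexity, smoothness, Lipschitz and variance bounds hold for small $\gamma$. At $w_j$, the value of $p'$ in the last coordinate is replaced by $p'-\gamma r$. This lowers the meta-loss by $\Omega(r)$. ∎

## J Proof of Theorem 4

*Proof.* **Part 1.** Write $f_i(w)=\ell_i(\langle a_i,w\rangle)$ with $\|a_i\|=1$. Then $F_i(w)=\ell_i(\tau_i^k(\langle a_i,w\rangle))$, where $\tau_i(t)=t-\alpha\ell_i'(t)$ is increasing.

Let $i$ be a worst task at $w$, and let $g=\nabla f_i(T_i^kw)$. Convexity of $\ell_i$ and monotonicity of $\tau_i^k$ give

$$\langle g,v-w\rangle\ge0\quad\Longrightarrow\quad\Phi_{\max}(v)\ge F_i(v)\ge F_i(w)=\Phi_{\max}(w).$$

If $g=0$, then $w$ is optimal. Otherwise $g$ defines a cut that discards no point better than $w$.

Run the ellipsoid method in the affine hull of $W$, using these cuts at feasible centers. The copy of $W$ shrunk by a factor $\epsilon/(2R)$ about a minimizer consists of $\epsilon$-optimal points. By comparing volumes, one of them is discarded within $O(d^2\log(dR/\epsilon))$ iterations. The center at which this happens is $\epsilon$-optimal.

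**Part 2.** In the remaining parts, let $\psi(0)=0$ and $\psi'(t)=\min\{t_+,1/2\}^2$. Given a graph on $[d]$ with edge set $E$, let $W=[-\alpha/8,\alpha/8]^d$. For both orientations $(u,v)$ of each edge, introduce the task

$$\frac t2+\psi(t),\qquad t=\frac\alpha8+\frac{w_u-w_v}2 .$$

These tasks satisfy Assumption 1. On $W$ we have $t\in[0,\alpha/4]$, and one step sends $t$ to $t-\frac\alpha2(\frac12+t^2)\le0$. Hence

$$\Phi_{\rm avg}(w)=\text{const}-\frac{\alpha}{16|E|}\sum_{\{u,v\}\in E}(w_u-w_v)^2 .$$

The minimum is attained at a vertex of $W$, and equals $\text{const}-\alpha^3\,\mathrm{MaxCut}/(256|E|)$. An $\epsilon$-optimal point therefore estimates MaxCut from below to within $|E|/64\le\mathrm{MaxCut}/32$. This is NP-hard, since so is achieving any constant ratio above $16/17$ [Håstad, 2001].

**Part 3.** Given a 3-CNF formula on $n$ variables, let $\tau=\alpha/4$ and $W=[-\tau,\tau]^n\times\{0\}$, with last coordinate $z$. For each variable $u$, introduce the rank-two task

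$$\frac z2+\frac{\psi(z+w_u)+\psi(z-w_u)}2+\frac\alpha4(1+\tau^2).$$

It satisfies Assumption 1. From a point of $W$, one step moves $z$ to $-\frac\alpha2(1+w_u^2)$ and does not increase $|w_u|$. Both $\psi$ terms then vanish, so the meta-loss is $\frac\alpha4(\tau^2-w_u^2)$.

For each clause, introduce an affine task whose meta-loss is $-\frac13(\tau+\sum\pm w_u)$, where the sum runs over the literals of the clause with their signs.

A satisfying assignment gives a vertex of $W$ with $\Phi_{\max}\le0$. Conversely, suppose $\Phi_{\max}(w)\le\epsilon$. Then $|w_u|\ge2\tau/3$ for all $u$, so a clause violated by the signs of $w$ would have meta-loss at least $\tau/3>\epsilon$. Hence the signs of $w$ satisfy the formula. ∎
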